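# A TOWER INEQUALITY FOR THE SAMPLE COMPLEXITY OF QUOTIENT-BASED STOCHASTIC EXTRAGRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic extragradient methods whose batch sizes and bounded step sizes are chosen deterministically from observed Lipschitz quotients, with or without a line search. They include the selective projection method of Wang, Lin, and Shi and the line search extragradient method of Iusem, Jofré, Oliveira, and Thompson. We consider pseudomonotone problems whose mean mapping has a feasible zero, with initial distance, noise at that zero, and root mean square Lipschitz modulus at most $\kappa$. Let $S(\kappa)$ be the worst-case number of samples needed to reach residual $1$ with probability $1/2$. For every such method and every $j$, the $(j+1)$-fold iterate of $S$ dominates the $j$-fold iterate of $\exp$ at large arguments, after a fixed linear rescaling. Hence $S$ has no polynomial or even half-exponential upper bound. Conversely, every nondecreasing $\Phi$ with this property yields $S(\kappa)\le\Phi(\kappa^{O(\log\kappa)})^4$ for the selective projection method with a suitable sample rate. For the two published methods with polynomial sample rates, a scalar example with a fixed monotone mean gives a stretched exponential lower bound.

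**Keywords.** Adaptive rule; Line search; Lower bound; Sample complexity; Stochastic variational inequality.

## 1. Introduction

Let $c_1,\dots,c_m:\mathbb R^n\to\mathbb R$ be convex, let $X=\{x:c_i(x)\le0,\ i=1,\dots,m\}$, and let $F(x)=\mathbb E[f(x,\xi)]$. The stochastic variational inequality problem (SVIP) asks for $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in X,\tag{1.1}$$
when $F$ is accessible only through independent samples of $\xi$.

Jiang and Xu [1] treated (1.1) by stochastic approximation. Iusem et al. [2] used an extragradient method with growing batches to obtain the rate $O(1/K)$ for the mean squared residual, allowing both $X$ and the variance to be unbounded. In [3], they handled an unknown Lipschitz constant by a line search. It shrinks the step $\alpha$ until
$$\alpha\|H(x)-H(y)\|\le\rho\|x-y\|,\tag{1.2}$$
where $H$ is the batch mean and $y$ is the trial point. Wang, Lin, and Shi [4] replaced the search by one test of (1.2) per iteration and adopted the selective projections of He and Tian [5]. For recent work on line searches and unbounded variance, see [6, 7].

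Theorem 3.2 of [4] states a rate $\overline M/(1+K-k_0)$. Here $k_0$ is the index of the last failed test, and $\overline M$ is defined through a bound on the whole trajectory. Neither is estimated in terms of the data. We ask how good a bound in terms of the data can be, if both the step size rule and the sample rate may be redesigned.

We answer this for *quotient methods* (Definition 2.1), which choose batch sizes and bounded steps deterministically from past difference quotients. Let $S(\kappa)$ be the sample complexity on pseudomonotone problems with a feasible zero of $F$ and data of size at most $\kappa$ (Assumption 2.1). Write $\Phi^{[j]}$ for the $j$-fold iterate of $\Phi$. A nondecreasing $\Phi$ satisfies the *tower inequality* if, for some $A,s_0\ge1$,
$$\Phi^{[j+1]}(As)\ge\exp^{[j]}(s),\quad\forall j\in\mathbb N_0,\ \forall s\ge s_0.\tag{1.3}$$

Theorem 3.1 shows that the complexity of every quotient method satisfies (1.3), already in the plane with one linear constraint. Theorem 3.2 shows that every $\Phi$ satisfying (1.3) is achieved by the method of [4] with some sample rate, up to a quasi-polynomial change of argument and a fourth power. In this sense, (1.3) characterizes the achievable bounds. Theorem 4.1 gives the explicit lower bound $\exp(c\kappa^{2/(a+1)})$ for the methods of [3, 4] with batches of size $O(k^a)$. These results do not conflict with $O(1/K)$ rates on a fixed problem: they concern the constants in such rates. A method that restarts has polynomial complexity on the same class (Remark 3.4).

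The closest earlier lower bound that we know is due to Yang et al. [8, Theorem 2]. They showed that gradient descent with the prescribed steps $\eta/\sqrt{k+1}$ can need a number of iterations exponential in the smoothness constant. Exponential factors had appeared in the upper bounds of Bach and Moulines [9]. We borrow from [8] the pattern of a rapid escape followed by a slow return. There the escape is caused by steps that are too long, and adaptive steps prevent it. In our examples, (1.2) holds throughout the escape and the slow return, and the bound covers all quotient rules for steps and batches.

Carmon and Hinder [10] proved polynomial prices of adaptivity for general algorithms in stochastic convex optimization. Hiding the mean in a rare sample is a standard device [10, 11], as is building a problem along the run of a method [12]. To our knowledge, the inequality (1.3) and its converse are new.

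Section 2 describes the problems and the methods. Section 3 proves the tower inequality and its converse. Section 4 contains the explicit example, and Section 5 concludes.

## 2. Preliminaries

Logarithms are natural, $\log_+=\max\{\log,0\}$, and $\Pi_C$ is the projection onto a closed convex set $C$. The selective set of [4, 5] at $x$ is
$$T(x)=\{z:c_i(x)+\langle v,z-x\rangle\le0\}\supset X,$$
where $i\in\arg\max_l c_l(x)$ and $v\in\partial c_i(x)$ are chosen measurably. For methods with exact projections, we put $T(x)=X$ instead. All our results hold under either convention. Accuracy is measured by
$$r(x)=\|x-\Pi_{T(x)}(x-F(x))\|.$$
This is the residual used in the proof of [4, Theorem 3.1]. In our lower bounds, $T(x)=X$ under both conventions, so $r$ is the usual natural residual.

**Lemma 2.1.** *Let $C\subset\mathbb R^n$ be nonempty, closed, and convex, let $H:\mathbb R^n\to\mathbb R^n$, and let $x\in\mathbb R^n$. For $\alpha>0$, put $y=\Pi_C(x-\alpha H(x))$ and $x^+=\Pi_C(x-\alpha H(y))$.*

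(i) [4, Lemma 2.2] *If $\alpha\le1$, then $\alpha\|x-\Pi_C(x-H(x))\|\le\|x-y\|$.*

(ii) [4, (3.11)] *If (1.2) holds with $\rho\in(0,1)$, then*
$$\|x^+-z\|^2\le\|x-z\|^2-(1-\rho)\|x-y\|^2+2\alpha\langle H(y),z-y\rangle,\quad\forall z\in C.$$

**Lemma 2.2.** [13] *An $L$-Lipschitz mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has an $L$-Lipschitz extension to $\mathbb R^n$.*

We denote by $\mathcal P(\kappa)$ the class of problems, in any dimension and with a given initial point $x_0$, that satisfy the following assumption.

**Assumption 2.1.**

1. $\|f(x,\xi)-f(y,\xi)\|\le\mathcal L(\xi)\|x-y\|$ for all $x,y$, and $\mathbb E[\mathcal L(\xi)^2]\le\kappa^2$.
2. $F$ is pseudomonotone on $\mathbb R^n$: $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.
3. Some $x^*\in X$ satisfies $F(x^*)=0$, $\|x_0-x^*\|\le\kappa$, and $\mathbb E\|f(x^*,\xi)\|^2\le\kappa^2$.

The condition $F(x^*)=0$ is not imposed in [4], although it holds in Test 1 there. It makes a lower bound stronger. For the upper bound, it gives
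$$\langle F(y),y-x^*\rangle\ge0,\quad\forall y\in\mathbb R^n,\tag{2.1}$$
which is needed at infeasible trial points, as in [4, (3.12)].

**Definition 2.1.** Fix $\bar\alpha>0$ and $\rho\in(0,1)$. Iteration $k\ge0$ of a *quotient method* is as follows.

1. Choose $\alpha_k\in(0,\bar\alpha]$ and draw a nonempty batch of new samples, with mean mapping $H_k$. Either set $H_k'=H_k$, or draw a second batch with mean mapping $H_k'$.
2. Compute
$$y_{k+1}=\Pi_{T(x_k)}(x_k-\alpha_kH_k(x_k)),\qquad x_{k+1}=\Pi_{T(x_k)}(x_k-\alpha_kH_k'(y_{k+1})).$$
3. Observe the quotients $\|G(z)-G(z')\|/\|z-z'\|$ for $G\in\{H_k,H_k'\}$ and the three pairs $z,z'$ from $x_k,y_{k+1},x_{k+1}$, with $0/0=0$. If some quotient exceeds $\rho/\alpha_k$, the method may discard the new points and repeat the iteration, with the same or new batches.

Every choice, including the batch sizes, is an arbitrary deterministic function of $k$ and the quotients observed so far.

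The *sample complexity* $S(\kappa)$ of a method is the least $W\in\mathbb N_0$ with the following property. On every problem in $\mathcal P(\kappa)$, with probability at least $1/2$, some iterate $x_k$ computed with at most $W$ samples has $r(x_k)\le1$. If there is no such $W$, then $S(\kappa)=\infty$. The function $S$ is nondecreasing, and we set $S(\infty)=\infty$.

The tolerance $1$ is a normalization. Replacing $f(x,\xi)$ by $f(\varepsilon x,\xi)/\varepsilon$ and rescaling $X$ and $x_0$ preserves all quotients. Thus tolerance $\varepsilon$ corresponds to measuring the distance and the noise in Assumption 2.1(3) in units of $\varepsilon$.

## 3. Sample Complexity of Quotient Methods

We first recall the method of [4], reindexed and without its stopping test.

---

**Algorithm 1** (stochastic selective projection [4])

**Initialization.** Fix $\alpha_0>0$, $\delta,\rho\in(0,1)$, and positive integers $N_k$. Set $k=0$.

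**Step 1.** Draw $N_k$ samples and compute $y_{k+1},x_{k+1}$ as in Definition 2.1, with $H_k'=H_k$.

**Step 2.** Put $\alpha_{k+1}=\alpha_k$ if $\alpha_k\|H_k(x_k)-H_k(y_{k+1})\|\le\rho\|x_k-y_{k+1}\|$, and $\alpha_{k+1}=\delta\alpha_k$ otherwise. Increase $k$ and return to Step 1.

---

**Remark 3.1.** Algorithm 1 and the line search method [3, Algorithm 1] are quotient methods. So is the variant that replaces $\alpha_k$ by the smaller of $\alpha_k$ and $\rho$ divided by the last quotient, as in [14]. Definition 2.1 also reveals the quotient between $y_{k+1}$ and $x_{k+1}$, which is used for deterministic problems in [15].

Until the end of the proof of Theorem 3.1, we fix a quotient method and put
$$\lambda=\min\Big\{1,\frac{\rho}{\bar\alpha},\frac1{100\bar\alpha}\Big\},\qquad b=\frac2\lambda.\tag{3.1}$$
If every observed quotient equals $\lambda$, then no iteration is repeated, and the method follows a fixed *reference schedule*. Let $\alpha_k$ be its steps, and let $W_k\ge k$ be the number of samples it uses to compute $x_k$. Put
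$$t_k=\lambda\alpha_k\in(0,1/100],\qquad\tau_k=t_0+\dots+t_{k-1}.$$

The *run* of a mapping $\phi$ from $u_0$ with steps $t_k$ is defined by
$$v_{k+1}=u_k-t_k\phi(u_k),\qquad u_{k+1}=u_k-t_k\phi(v_{k+1}).$$
We call it a *unit run* if, at each step, the points $u_k,v_{k+1},u_{k+1}$ are distinct and $\phi$ preserves their mutual distances.

All our problems have the following form. Take a unit vector $\nu$ and a Lipschitz function $\chi:\mathbb R\to\mathbb R$ with $\operatorname{sign}\chi(\sigma)=\operatorname{sign}\sigma$ and $\chi\ge1$ on $[1,\infty)$. Put $\phi(z)=\chi(\langle z,\nu\rangle)\nu$. Given a Lipschitz mapping $\phi_0$ with $\phi_0(0)=0$ and a number $\mu\in(0,1)$, define
$$\phi_1=\phi_0+\frac{\phi-\phi_0}{\mu},\qquad f(x,\xi)=2\phi_\xi(x/b),\qquad c_1(x)=-\langle x,\nu\rangle,\qquad x_0=bu_0,\tag{3.2}$$
where $m=1$, $\xi\in\{0,1\}$, and $\mathbb P(\xi=1)=\mu$. The following properties are immediate.

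- **(P1)** $F(x)=2\phi(x/b)$ is pseudomonotone by the sign condition on $\chi$. Also $f(0,\xi)=0$ and $T(x)=X$. The Lipschitz constant of $f(\cdot,\xi)$ is $\lambda\le1$ times that of $\phi_\xi$.
- **(P2)** If $\langle u,\nu\rangle\ge1$, then $r(bu)=\min\{b\langle u,\nu\rangle,2\chi(\langle u,\nu\rangle)\}\ge2$.
- **(P3)** Suppose that the run of $\phi_0$ is a unit run contained in $X$, and that all samples of each iteration $k$ satisfy $\phi_\xi=\phi_0$ at $u_k,v_{k+1},u_{k+1}$. Then, by induction, all quotients equal $\lambda$, the method follows the reference schedule, and $x_k=bu_k$.

The first lemma shows that a unit run can be slow, whatever the steps are.

**Lemma 3.1.** *Let $t_0,\dots,t_{\ell-1}\in(0,1/100]$, $u_0\in\mathbb R$, and $p_0\ge1$. There is a $3$-Lipschitz function $\psi:\mathbb R\to[1,\max\{p_0,3\}]$ with $\psi(u_0)=p_0$ whose run from $u_0$ is a unit run contained in $[u_0-p_0-5\sum_kt_k,\ u_0]$.*

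*Proof.* We construct $\psi$ from right to left. Before step $k$, it is defined on $[w_k,\infty)$ for some $w_k\le u_k$, and it has slope $1$ on $[w_k,u_k]$. Initially, $w_0=u_0$ and $\psi=p_0$ on $[u_0,\infty)$. Write
$$p_k=\psi(u_k),\qquad\Delta_k=u_k-w_k,\qquad l_k=t_kp_k,$$
so that $v_{k+1}=u_k-l_k$. We maintain
$$p_k-3\Delta_k\ge1,\qquad p_k\le\max\{p_0,3\}.\tag{3.3}$$

*Case 1: $p_k\le2$ and $l_k\ge2\Delta_k$.* Then $v_{k+1}<w_k$. Set $\psi(v_{k+1})=p_k+l_k$ and interpolate linearly on $[v_{k+1},w_k]$. The absolute slope there is $(l_k+\Delta_k)/(l_k-\Delta_k)\le3$. Continue with slope $-1$ to
$$w_{k+1}=u_{k+1}=u_k-(1+t_k)l_k.$$
The three points of the graph used in this step lie on a line of slope $-1$. Moreover, $\Delta_{k+1}=0$ and $p_{k+1}=p_k+(1+t_k)l_k\in[1,3]$, so (3.3) persists.

*Case 2: all other situations.* Continue with slope $1$ to $w_{k+1}=\min\{w_k,v_{k+1}\}$. The three points of the graph lie on a line of slope $1$, and
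$$u_{k+1}=u_k-(1-t_k)l_k,\qquad p_{k+1}=p_k-(1-t_k)l_k,$$
$$\Delta_{k+1}=\max\{\Delta_k-(1-t_k)l_k,\ t_kl_k\}.$$
If $l_k<2\Delta_k$, then $\Delta_k-\Delta_{k+1}\ge0.49\,l_k$, so $p_k-3\Delta_k$ does not decrease. If $l_k\ge2\Delta_k$, then $p_k>2$ and $\Delta_{k+1}=t_kl_k$, so
$$p_{k+1}-3\Delta_{k+1}=p_k(1-t_k-2t_k^2)>1.$$
Thus (3.3) persists again.

After the last step, extend $\psi$ to the left by a constant. Since $\psi(w_k)=p_k-\Delta_k\ge1$ for every $k$, its range is as claimed. The quantity $u_k-p_k$ is unchanged in Case 2, and it decreases by $2(1+t_k)l_k\le5t_k$ in Case 1. All points of the run lie in $[w_\ell,u_0]$, and
$$w_\ell\ge u_\ell-p_\ell\ge u_0-p_0-5\sum_kt_k.\qquad\square$$

**Lemma 3.2.** *If $s\ge2$ and $\tau_\ell\le s+5.01$, then $S(20bs)\ge W_\ell$.*

*Proof.* Apply Lemma 3.1 with $u_0=20s$ and $p_0=1$. The run stays above $20s-1-5(s+5.01)\ge1$. Place it on the first axis of $\mathbb R^2$, and use (3.2) with
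$$\nu=(1,0),\qquad\chi(\sigma)=\min\{5\sigma,\psi(\sigma)\},\qquad\phi_0=\phi.$$
This noise-free problem belongs to $\mathcal P(20bs)$, and $\chi=\psi$ on $[1,\infty)$. By (P2) and (P3), $r(x_k)\ge2$ for all $k\le\ell$. Later iterates use more than $W_\ell$ samples. $\square$

When $\tau_k\to\infty$, define
$$k(s)=\min\{k:\tau_k\ge s\},\qquad h(s)=W_{k(s+5)}.$$
Since $t_k\le1/100$, we have $\tau_{k(s)}\le s+0.01$ and $h(s)\ge100(s+5)$.

**Lemma 3.3.** *Suppose that $\tau_k\to\infty$. Then $S(h(s))\ge h(e^s)$ for all $s\ge b$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. We build a unit run from $u_0=100$ in three stages, prescribing $\phi_0$ on a set $E_i$ for stage $i$.

*Stage 1: escape.* For $\phi_0(z)=-z$, we have $v_{k+1}=(1+t_k)u_k$ and
$$u_{k+1}=(1+t_k+t_k^2)u_k\ge e^{t_k}u_k.$$
Stop at $k_1=k(s)$, and put $R=u_{k_1}\ge100e^s$. We prescribe $\phi_0(z)=-z$ on $E_1=[0,R]$, which contains all points of this stage.

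*Stage 2: turn.* Put $z_0=(1+\mathrm i)R$ and use $\phi_0(z)=-\mathrm i(z-z_0)$, which also equals $-R$ at $z=R$. Then
$$v_{k+1}-z_0=(1+\mathrm it_k)(u_k-z_0),\qquad u_{k+1}-z_0=(1+\mathrm it_k-t_k^2)(u_k-z_0).$$
Write points as $z_0-\mathrm i\varrho e^{\mathrm i\theta}$, so that $u_{k_1}$ has $\varrho=R$ and $\theta=0$. Each step increases $\theta$ by
$$\arctan\frac{t_k}{1-t_k^2}\in[t_k,\,0.011]$$
and multiplies $\varrho^2$ by $1-t_k^2+t_k^4$. The angle of $v_{k+1}$ lies between those of $u_k$ and $u_{k+1}$.

Stop at the first index $k_2$ at which the angle is at least $5\pi/4$, and call this angle $\beta$. Then $\beta\le5\pi/4+0.011<4$. Over this stage, therefore, $\sum t_k<4$ and $\sum t_k^2<0.04$. It follows that $k_2\le k(s+5)$ and that all points of the stage lie in
$$E_2=\{z_0-\mathrm i\varrho e^{\mathrm i\theta}:\ 0.97R\le\varrho\le1.01R,\ 0\le\theta\le\beta\}.$$
We prescribe $\phi_0(z)=-\mathrm i(z-z_0)$ on $E_2$.

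*Stage 3: slow return.* Put $\nu=-e^{\mathrm i\beta}$ and $R'=|u_{k_2}-z_0|\in[0.97R,R]$. Then
$$u_{k_2}=z_0+\mathrm iR'\nu,\qquad\phi_0(u_{k_2})=R'\nu,\qquad\operatorname{Re}\nu\ge0.69,\qquad\langle z_0,\nu\rangle\ge1.41R.\tag{3.4}$$
Let $k_3=k(e^s+5)\ge k_2$. Apply Lemma 3.1 to the steps $t_{k_2},\dots,t_{k_3-1}$, with initial point $\langle u_{k_2},\nu\rangle=\langle z_0,\nu\rangle$ and initial value $R'$. This gives a function $\psi$ with $1\le\psi\le R$. Prescribe
$$\phi_0(z)=\psi(\langle z,\nu\rangle)\nu\quad\text{on}\quad E_3=\{u_{k_2}-\sigma\nu:0\le\sigma\le1.2R\}.$$
Since $R'+5(e^s+5.01)\le1.2R$, the run stays in $E_3$ up to index $k_3$. The three stages together form a unit run.

*Extension of $\phi_0$.* On each $E_i$, the mapping is $3$-Lipschitz and has modulus at most $1.01R$. Let $z,z'$ belong to different sets. We claim that one of the following holds:

- (a) $|z-z'|\ge0.4R$;
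- (b) $\langle z-q,z'-q\rangle\le0$, where $q\in\{R,u_{k_2}\}$ is the junction of the two sets.

By (3.4), $\operatorname{Im}u_{k_2}\ge1.6R$, so $\operatorname{Im}z\ge0.4R$ on $E_3$. This gives (a) for the pair $E_1,E_3$. Now let $z'=z_0-\mathrm i\varrho e^{\mathrm i\theta}\in E_2$.

Suppose that $z\in E_1$. If $\theta\le\pi$, then $\operatorname{Re}z'\ge R$, and (b) holds. Otherwise, $\operatorname{Im}z'\ge R$, and (a) holds.

Suppose that $z\in E_3$. If $\beta-\theta\le\pi$, then $\langle z'-u_{k_2},\nu\rangle=\varrho\sin(\beta-\theta)\ge0$, and (b) holds. Otherwise,
$$\langle z'-z_0,\mathrm i\nu\rangle=\varrho\cos(\beta-\theta)\le0,\qquad\langle z-z_0,\mathrm i\nu\rangle=R',$$
and (a) holds. This proves the claim.

In case (a), $|\phi_0(z)-\phi_0(z')|\le2.02R\le6|z-z'|$. In case (b),
$$|\phi_0(z)-\phi_0(z')|\le3(|z-q|+|z'-q|)\le3\sqrt2\,|z-z'|.$$
Hence $\phi_0$ is well defined and $6$-Lipschitz on $E_1\cup E_2\cup E_3$. Extend it to the plane by Lemma 2.2.

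*The stochastic problem.* Use (3.2) with $\chi(\sigma)=\min\{5\sigma,\psi(\sigma)\}$ and $\mu=1/(4h(s))$. We may take $\mathcal L(0)=6$ and $\mathcal L(1)=11/\mu$. As $h(s)\ge100(b+5)\ge700$,
$$\mathbb E[\mathcal L(\xi)^2]\le36+484h(s)\le h(s)^2,\qquad\|x_0\|=100b\le h(s).$$
By (P1), the problem belongs to $\mathcal P(h(s))$.

By (3.4), $\langle z,\nu\rangle$ is at least $69$ at the points of Stage 1, at least $0.4R$ on $E_2$, and at least $0.2R$ on $E_3$. Thus the run lies in $X$, and (P2) applies to all its points. On $E_3$, we also have $5\langle z,\nu\rangle\ge R\ge\psi$, so $\phi=\phi_0=\phi_1$ there.

With probability at least $1-\mu h(s)=3/4$, the first $h(s)\ge W_{k_2}$ samples all equal $0$. These cover Stages 1 and 2, and the values of the samples do not matter in Stage 3. On this event, (P2) and (P3) give $r(x_k)\ge2$ for all $k\le k_3$. Therefore $S(h(s))\ge W_{k_3}=h(e^s)$. $\square$

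**Theorem 3.1.** *For every quotient method, there is $s_0$ such that, with $A=40/\lambda$,*
$$S^{[j+1]}(As)\ge\exp^{[j]}(s),\quad\forall j\in\mathbb N_0,\ \forall s\ge s_0.$$
*This remains true if the worst case is taken only over problems in $\mathbb R^2$ with one linear constraint, a two-point distribution, no noise at $x^*$, a $5$-Lipschitz mean, and $\mathbb E[\mathcal L(\xi)]\le17$.*

*Proof.* Note that $A=20b$. If $\{\tau_k\}$ is bounded, then Lemma 3.2 gives $S(As)=\infty$ for all large $s$, and the claim holds.

Otherwise, let $s\ge b$. We show by induction that
$$S^{[j+1]}(As)\ge h(\exp^{[j]}(s)).$$
For $j=0$, this is Lemma 3.2 with $\ell=k(s+5)$. If it holds for $j$, then the monotonicity of $S$ and Lemma 3.3 yield
$$S^{[j+2]}(As)\ge S\big(h(\exp^{[j]}(s))\big)\ge h(\exp^{[j+1]}(s)).$$
Since $h(w)\ge w$, the inequality follows. The problems used in the two lemmas have all the listed properties. $\square$

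**Corollary 3.1.** *Let $E:[0,\infty)\to[0,\infty)$ be nondecreasing, with $E^{[p]}(s)\le\exp^{[p-1]}(s)$ for some $p\ge2$ and all large $s$. No quotient method satisfies $S(\kappa)\le E(\kappa)$ for all large $\kappa$.*

*Proof.* Suppose that one does, and let $s$ be large. All iterates $S^{[i]}(As)$ are at least $s$ by Theorem 3.1, so the assumed bounds apply along this orbit. Hence
$$\exp^{[2p-1]}(s)\le S^{[2p]}(As)\le\exp^{[2p-2]}(As).$$
This means $e^s\le As$, which is false for large $s$. $\square$

The case $p=2$ excludes polynomial and quasi-polynomial bounds, as well as half-exponential bounds, that is, those with $E\circ E=\exp$.

**Remark 3.2.** On the events used above, all samples of an iteration agree at the points evaluated. Theorem 3.1 therefore survives if the method also observes the empirical variances at these points. Since the projections are inactive, it also holds for the forward-backward-forward update $x_{k+1}=y_{k+1}-\alpha_k(H_k'(y_{k+1})-H_k(x_k))$.

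For the converse, we need a bound for Algorithm 1 that involves only the data.

**Lemma 3.4.** *Let $\kappa\ge2$ and $\alpha_0\le1$, and suppose that*
$$\Gamma=\sum_{k\ge0}\gamma_k<\infty,\qquad\text{where }\gamma_k=\min\{1,\kappa^4/\sqrt{N_k}\}.$$
*There is $C=C(\delta,\rho)$ such that, on every problem in $\mathcal P(\kappa)$, Algorithm 1 reaches $r(x_k)\le1$ with probability at least $1/2$ for some*
$$k\le\alpha_0^{-2}\,\kappa^{C(1+\Gamma+\log_+(\alpha_0\kappa))}.$$

*Proof.* Put $D_k=(1+\|x_k-x^*\|^2)^{1/2}$. Let $Z_k$ be the mean of $\mathcal L(\xi)+\|f(x^*,\xi)\|$ over batch $k$. Each summand has second moment at most $4\kappa^2$. By Chebyshev's inequality,
$$\mathbb E[Z_k^2]\le4\kappa^2,\qquad\mathbb P(Z_k>3\kappa)\le4/N_k.\tag{3.5}$$
The mapping $H_k$ is $Z_k$-Lipschitz, and $\|H_k(x)\|\le Z_k\max\{1,\|x-x^*\|\}$. Since $x^*\in T(x_k)$ and $\alpha_k\le1$,
$$\|y_{k+1}-x^*\|\le(1+Z_k)D_k,\qquad D_{k+1}\le(1+Z_k)^2D_k.\tag{3.6}$$

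Let $\bar y_k=\Pi_{T(x_k)}(x_k-\alpha_kF(x_k))$. As $F$ is $\kappa$-Lipschitz, $\|\bar y_k-x^*\|\le(1+\kappa)D_k$ and $\|x_k-\bar y_k\|\le2\kappa D_k$. Define
$$\epsilon_k=\frac{\|H_k(x_k)-F(x_k)\|+\|H_k(\bar y_k)-F(\bar y_k)\|}{D_k}.$$
Then $\|y_{k+1}-\bar y_k\|\le\epsilon_kD_k$. Both $x_k$ and $\bar y_k$ are determined before batch $k$ is drawn, so
$$\mathbb E[\epsilon_k]\le\frac{2\kappa+2\kappa(1+\kappa)}{\sqrt{N_k}}\le\frac{4\kappa^2}{\sqrt{N_k}}.\tag{3.7}$$

Call $k$ *noisy* if $\gamma_k=1$ or $Z_k>3\kappa$. Call any other index *good* if the test in Step 2 passes, and *failed* otherwise.

For good $k$, the mapping $H_k-F$ is $4\kappa$-Lipschitz. Thus
$$\|H_k(y_{k+1})-F(y_{k+1})\|\le4\kappa\epsilon_kD_k,\qquad\|y_{k+1}-x^*\|\le4\kappa D_k.$$
Lemma 2.1(ii) and (2.1) now give
$$D_{k+1}^2\le D_k^2-(1-\rho)\|x_k-y_{k+1}\|^2+32\kappa^2\epsilon_kD_k^2.$$
By Lemma 2.1(i),
$$\alpha_k^2r(x_k)^2\le\|x_k-\bar y_k\|^2\le\|x_k-y_{k+1}\|^2+2\|x_k-\bar y_k\|\,\|y_{k+1}-\bar y_k\|,$$
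and the last term is at most $4\kappa\epsilon_kD_k^2$. Hence, for good $k$,
$$D_{k+1}^2+(1-\rho)\alpha_k^2r(x_k)^2\le(1+34\kappa^2\epsilon_k)D_k^2.\tag{3.8}$$

Set $\zeta_k=1+4\log(1+Z_k)$ for noisy $k$, and $\zeta_k=34\kappa^2\epsilon_k$ otherwise. If $\gamma_k=1$, Jensen's inequality gives $\mathbb E[\zeta_k]\le1+4\log(1+2\kappa)$. If $\gamma_k<1$, then (3.5), (3.7), and the Cauchy–Schwarz inequality give
$$\mathbb E[\zeta_k]\le5\,\mathbb E[Z_k\mathbf 1_{\{Z_k>3\kappa\}}]+136\gamma_k\le156\gamma_k.$$
In both cases, $\mathbb E[\zeta_k]\le250\gamma_k\log\kappa$. By Markov's inequality, with probability at least $1/2$,
$$\sum_k\zeta_k\le Y:=500\,\Gamma\log\kappa.$$
We work on this event. There are then at most $Y$ noisy indices.

A failed index has $\alpha_k>\rho/(3\kappa)$ and multiplies the step by $\delta$. So the number of failed indices is at most
$$J=1+\frac{\log_+(3\kappa\alpha_0/\rho)}{\log(1/\delta)},$$
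and $\alpha_k\ge\alpha_0\delta^{J+Y}$ for all $k$. By (3.6), a failed index multiplies $D_k^2$ by at most $(4\kappa)^4$, and a noisy one by at most $e^{\zeta_k}$. Combining this with (3.8), we obtain
$$(1-\rho)\alpha_0^2\delta^{2(J+Y)}\sum_{k\text{ good}}r(x_k)^2\le(1+\kappa^2)e^Y(4\kappa)^{4J}.$$
The number of indices with $r(x_k)>1$ is therefore at most
$$J+Y+\frac{(1+\kappa^2)e^Y(4\kappa)^{4J}}{(1-\rho)\alpha_0^2\delta^{2(J+Y)}},$$
which has the required bound. $\square$

**Theorem 3.2.** *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing and satisfy (1.3). Fix $\alpha_0\in(0,1]$ and $\delta,\rho\in(0,1)$. There are a sample rate with $\sum_kN_k^{-1/2}<\infty$ and a constant $C$, both independent of $\kappa$, for which Algorithm 1 satisfies*
$$S(\kappa)\le\Phi(\kappa^{C\log\kappa})^4\quad\text{for all large }\kappa.$$

*Proof.* For $s\ge0$, let
$$U(s)=\{w\ge0:\Phi^{[j]}(w)\ge\exp^{[j]}(s)\ \text{for all }j\in\mathbb N_0\},\qquad g(s)=\inf U(s).$$
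The sets $U(s)$ shrink as $s$ grows, and $\Phi(As)\in U(s)$ for $s\ge s_0$. Hence $g$ is finite and nondecreasing, $g(s)\ge s$, and
$$g(s)\le\Phi(As),\quad\forall s\ge s_0.\tag{3.9}$$
If $w>g(s)$, then $w\in U(s)$ by monotonicity, and so $\Phi(w)\in U(e^s)$. Thus
$$g(s)<w\ \Longrightarrow\ g(e^s)\le\Phi(w).\tag{3.10}$$

Take $N_{k-1}=\lceil k^4g(k^2)\rceil$ for $k\ge1$. The summability condition holds. For large $\kappa$, let $\ell$ be the largest positive integer with $g(\ell^2)<\kappa^8$. Then
$$\Gamma\le\ell+\sum_{k>\ell}k^{-2}\le\ell+1.$$
By Lemma 3.4, $K$ iterations suffice with probability at least $1/2$, for an integer $K$ with
$$2\le K\le\kappa^{C_1(\ell+\log\kappa)}$$
and a constant $C_1\ge1$. Since $g(K^2)\ge K^2$,
$$S(\kappa)\le2K^5g(K^2)\le g(K^2)^4.$$

If $\ell\ge4C_1\log\kappa$, then $K^2\le e^{\ell^2}$, and (3.10) gives $g(K^2)\le\Phi(\kappa^8)$. Otherwise, $K^2\le\kappa^{C_2\log\kappa}$ for a constant $C_2$, and (3.9) gives $g(K^2)\le\Phi(A\kappa^{C_2\log\kappa})$. Either bound implies the claim. $\square$

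**Remark 3.3.** Theorem 3.1 cannot be strengthened to a bound $S(\kappa)\ge\exp(\kappa^c)$. For $a>1$, let $G(s)=\exp((\log s)^a)$ for $s\ge e$, and $G(s)=s$ on $[0,e]$. Put $\Phi=G\circ\exp\circ G^{-1}$. Since $G(w)\ge w$ for all $w$, and $G^{-1}(s)\ge\log s$ for large $s$,
$$\Phi^{[j+1]}(s)=G\big(\exp^{[j+1]}(G^{-1}(s))\big)\ge\exp^{[j]}(s).$$
Moreover, $\Phi(s)=\exp\exp(a(\log s)^{1/a})$ for $s\ge e$. Given $\gamma\in(0,1)$, choose $a>2/\gamma$. Theorem 3.2 then gives a sample rate with $S(\kappa)\le\exp\exp((\log\kappa)^\gamma)$ for large $\kappa$.

**Remark 3.4.** The class $\mathcal P(\kappa)$ itself has polynomial complexity. If $\kappa$ is known, take $\alpha_0=1/\kappa$ and $N_k=\lceil\kappa^8(k+1)^4\rceil$. Then $\Gamma\le2$, and Lemma 3.4 gives a budget of $\kappa^{O(1)}$ samples. If $\kappa$ is unknown, try the guesses $2,4,8,\dots$ in turn, each with its own budget and each starting from $x_0$. The total is still $\kappa^{O(1)}$. This is not a quotient method, because it abandons accepted iterates.

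## 4. An Explicit Example

For the two published methods, a scalar problem suffices, and only its noise depends on $\kappa$. Consider Algorithm 1 with any $\alpha_0>0$, or the line search method [3, Algorithm 1] with first trial step $\alpha_0$. Both use a prescribed sample rate and keep the step $\alpha_0$ as long as (1.2) holds.

Define $\lambda,b$ by (3.1) with $\bar\alpha=\alpha_0$, put $t=\lambda\alpha_0$, and let
$$X=[0,\infty),\qquad F(x)=\min\{\lambda x,2\},\qquad x_0=2b/t^2.\tag{4.1}$$
The mapping $F$ is monotone and $1$-Lipschitz.

**Theorem 4.1.** *Suppose that either method draws at most $C_0(k+1)^a$ samples in iteration $k$, where $a>0$. There is $c>0$ such that, for all large $\kappa$, each of the following holds for some problem in $\mathcal P(\kappa)$ with the data (4.1) and a two-point distribution.*

(i) *With probability at least $3/4$, $r(x_k)=2$ for all $k\le\exp(c\kappa^{2/(a+1)})$.*

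(ii) *Any $M$ with $\min_{k\le K}\mathbb E[r(x_k)^2]\le M/(K+1)$ for all $K$ satisfies $M\ge\exp(c\kappa^{2/a})$.*

*Proof.* Fix $j\in\mathbb N_0$. For $k\le j+1$, put $u_k=2t^{-2}(1+t+t^2)^k$. Put also $v=(1+t)u_j$ and $z=(v+u_{j+1})/2$. Then
$$z-v=u_{j+1}-z=t^2u_j/2\ge e^{tj}.$$
Let $\phi(u)=\min\{u,1\}$. Define $\phi_0(u)=-u$ for $u\le v$ and $\phi_0(u)=1$ for $u\ge z$, and interpolate linearly between. Since $1+v\le2u_j$, the function $\phi_0$ is $4t^{-2}$-Lipschitz.

Use (3.2) with $\nu=1$ and $\mu=41/(t^4\kappa^2)$. For large $\kappa$, we have $\mu\le1/2$ and $x_0\le\kappa$. We may take $\mathcal L(0)=4/t^2$ and $\mathcal L(1)=5/(\mu t^2)$, so
$$\mathbb E[\mathcal L(\xi)^2]\le\frac{41}{\mu t^4}=\kappa^2.$$
The problem thus lies in $\mathcal P(\kappa)$ and has the data (4.1).

Iterations $0,\dots,j$ draw $W\le C_0(j+1)^{a+1}$ samples. With probability $(1-\mu)^W$, all of them equal $0$. On this event, the quotient in (1.2) is $\lambda$ in these iterations, every test passes, and $x_k=bu_k$ for $k\le j+1$. On $[z,\infty)$, we have $\phi_0=\phi_1=1$. Each of the next $\lfloor e^{tj}/t\rfloor$ iterations therefore passes the test and decreases $x_k/b$ by exactly $t$. Hence $r(x_k)=2$ for all $k\le e^{tj}$.

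For (i), take $j+1=\lfloor(4C_0\mu)^{-1/(a+1)}\rfloor$. Then $\mu W\le1/4$, and $j$ has order $\kappa^{2/(a+1)}$.

For (ii), take $j+1=\lfloor(t/(4C_0\mu))^{1/a}\rfloor$. Then $(1-\mu)^W\ge e^{-2\mu W}\ge e^{-t(j+1)/2}$. The choice $K=\lfloor e^{tj}\rfloor$ gives $M\ge4e^{t(j-1)/2}$, and $j$ has order $\kappa^{2/a}$. $\square$

On the event in the proof, $\|y_{k+1}-x_k\|\ge2\alpha_0$ for all $k\le e^{tj}$. So the stopping tests of [3, 4] are not triggered, and the quantity estimated in [4, Theorem 3.2] stays large for just as long.

Finally, let $N_k=\lceil(k+1)^a\rceil$ with $a>2$, as the condition $\sum_kN_k^{-1/2}<\infty$ of [4] requires. Then $\Gamma\le\frac a{a-2}\kappa^{8/a}$. For Algorithm 1 with $\alpha_0\le1$, Theorem 4.1 and Lemma 3.4 give
$$\exp\big(c\kappa^{2/(a+1)}\big)\le S(\kappa)\le\exp\big(C\kappa^{8/a}\log\kappa\big)$$
for all large $\kappa$. In the worst case, each of these sample rates is inferior to those of Remark 3.3.

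## 5. Conclusion

For pseudomonotone SVIPs with a feasible zero, the tower inequality (1.3) describes the sample complexity bounds that quotient methods can achieve, up to a quasi-polynomial change of argument and a fourth power. Within this precision, the simple rule of [4] with a well-chosen sample rate matches any line search or adaptive batch rule in the class. None of these methods has polynomial complexity, whereas restarting does.

Our lower bounds use nonmonotone samples, which the assumptions of [3, 4] permit. They do not cover randomized rules, unbounded steps, or rules that observe more than quotients, such as the norms $\|H_k(x_k)\|$ or inner products. We also do not know whether the quasi-polynomial loss in Theorem 3.2 can be removed by another quotient method.
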